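\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Gor}{\Gamma^{\mathrm{or}}}
\newcommand{\lE}{\underline{E}}
\newcommand{\uE}{\overline{E}}
\allowdisplaybreaks

\title{The Exact Small-Gap Exponent of Fixed-Budget Best Arm Identification\\ in Two-Armed Bandits with Unknown Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fixed-budget best arm identification with two arms whose reward distributions are unknown, apart from a bound on the ratio of their standard deviations. Let $\delta$ be the gap divided by the sum of the standard deviations. For Gaussian rewards, \citet{Kato2023} gives the error exponent $\delta^2/2-o(\delta^2)$. We remove the Gaussian assumption and determine the remainder. For all sub-Gaussian rewards and all $\delta$ below a positive threshold, we find the exact exponent of a strategy that tracks the estimated Neyman allocation and compares sample averages. No strategy that is locally optimal on bounded rewards has a larger exponent at any of these instances. The exponent agrees through order $\delta^3$ with that of an oracle that knows both distributions. The loss at order $\delta^4$ is an explicit function of the variances and skewnesses, and it is one quarter of the loss of the Neyman allocation with \emph{known} variances. The tail condition is sharp: if either arm is not sub-Gaussian, every locally optimal strategy loses a constant factor in the leading term. We compute the optimal factor whenever the rewards have exponential moments.
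\end{abstract}

\section{Introduction}
We consider \emph{best arm identification (BAI) with a fixed budget} for two arms, without a parametric model for the rewards. An experimenter draws one arm in each of $T$ rounds and must then name the arm with the larger mean.

An \emph{instance} is a pair $P=(P_1,P_2)$ of distributions on $\mathbb R$ with means $\mu_a$ and variances $\sigma_a^2\in(0,\infty)$. We write $Y_a$ for a reward with law $P_a$, and we call $P$ a \emph{tie} if $\mu_1=\mu_2$. The gap, the standardized gap and the Neyman allocation are
\[
\Delta=|\mu_1-\mu_2|,\qquad \delta=\delta(P)=\frac{\Delta}{\sigma_1+\sigma_2},\qquad w_a(P)=\frac{\sigma_a}{\sigma_1+\sigma_2}.
\]
The experimenter knows a number $R>1$ such that $P$ belongs to $\cP_R=\{P:1/R<\sigma_1/\sigma_2<R\}$.

In round $t$, a \emph{strategy} chooses $A_t\in\{1,2\}$ from past observations and receives an independent reward from $P_{A_t}$. After round $T$ it recommends an arm $\widehat a_T$. It may be randomized and may depend on $T$. If $P$ is not a tie, let $e_T(P)$ be the probability that $\widehat a_T$ is not the best arm, and define the exponents
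\[
\lE(P)=\liminf_{T\to\infty}-\frac1T\log e_T(P),\qquad \uE(P)=\limsup_{T\to\infty}-\frac1T\log e_T(P).
\]

\paragraph{Background.}
For Gaussian rewards with known variances, the best exponent of a consistent strategy is $\delta^2/2$, and the Neyman allocation attains it \citep{Kaufmann2016}. For unknown variances in a known interval, Theorem~4.1 of \citet{Kato2023} states that an estimated Neyman allocation, combined with an augmented inverse probability weighting estimator, satisfies
\begin{equation}\label{eq:kato}
\lE(P)\ge \delta^2/2-o(\delta^2)\qquad\text{as }\delta\to0.
\end{equation}
That paper leaves the analysis of sample averages and of tracking rules open. \citet{Kato2024} gives first-order results for more arms and for certain mean-parameterized families. For Gaussian rewards, \citet{LiWan2026} show that tracking the optimal allocation over all variances forces a zero exponent, and that adding uniform exploration restores a positive one.

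These results leave two questions. What is the best possible remainder in \eqref{eq:kato}? And for which reward distributions can a single strategy achieve \eqref{eq:kato}?

\paragraph{Our approach and contribution.}
We answer both questions with one strategy, which we call \emph{Neyman tracking with sample averages} (NT-SA). Its only input is $R$. We compare it with all \emph{locally optimal} strategies, meaning those that achieve \eqref{eq:kato} near every tie with bounded rewards.
\begin{enumerate}
\item Every locally optimal strategy has exponent at most $\Gamma(P)=\inf_Q\sum_a w_a(Q)\KL(Q_a,P_a)$, where $Q$ ranges over bounded ties in $\cP_R$ (Theorem~\ref{thm:lower}). For sub-Gaussian rewards and all sufficiently small gaps, the exponent of NT-SA equals $\Gamma(P)$, with no remainder (Theorem~\ref{thm:main}).
\item Let $\gamma_a$ be the skewness of arm $a$. Relative to the best static allocation for known distributions, $\Gamma(P)$ loses
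\[
\frac{\sigma_1\sigma_2}{(\sigma_1+\sigma_2)^2}\,\frac{(\gamma_1+\gamma_2)^2}{72}\,\delta^4+O(\delta^5).
\]
For the Neyman allocation with the true variances, the constant $72$ becomes $18$ (Theorem~\ref{thm:expansion}).
\item Along a location family, a locally optimal strategy achieving \eqref{eq:kato} exists if and only if both arms are sub-Gaussian. Whenever the rewards have exponential moments, NT-SA has the best leading constant among locally optimal strategies (Theorem~\ref{thm:tails}).
\end{enumerate}
The main difficulty is that, outside the Gaussian model, a large deviation of a sample mean also moves the sample variance and hence the allocation. We handle this by cutting the experiment at its last change of arm. At that time the counts agree with the estimated Neyman allocation. We then show that the remaining draws cost more, on the exponential scale, than they can contribute to an error.

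\paragraph{Organization.}
Section~\ref{sec:lower} gives the lower bound, Section~\ref{sec:strategy} the strategy, and Section~\ref{sec:main} the main results. Sections~\ref{sec:proof} and~\ref{sec:prooftails} contain their proofs. Sections~\ref{sec:discussion} and~\ref{sec:related} discuss the results and earlier work.

\paragraph{Notation.}
Let $N_{a,t}$ be the number of draws of arm $a$ in the first $t$ rounds. For the true instance we write $p_a=w_a(P)$ and $\gamma_a=\E[(Y_a-\mu_a)^3]/\sigma_a^3$. A law is \emph{bounded} if its support is bounded, and \emph{sub-Gaussian} if $\E e^{\theta Y^2}<\infty$ for some $\theta>0$. For $K>0$ and $1\le r<R$, let
\[
\cP_{K,r}=\Big\{P:\ \mu_1\ne\mu_2,\quad \frac1r\le\frac{\sigma_1}{\sigma_2}\le r,\quad \E\exp\Big(\frac{(Y_a-\mu_a)^2}{K\sigma_a^2}\Big)\le2\ \text{ for }a=1,2\Big\}.
\]
Every sub-Gaussian instance in $\cP_R$ that is not a tie belongs to one of these classes. We write $x_+=\max\{x,0\}$.

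\section{Lower Bound of Probability of Misidentification}\label{sec:lower}
We first recall the static benchmark. Let $H_a(x)=\sup_\lambda\{\lambda x-\log\E e^{\lambda Y_a}\}$, and put
\[
G(w)=\inf_x\{wH_1(x)+(1-w)H_2(x)\},\qquad \Gor(P)=\sup_{0<w<1}G(w).
\]
For $P\in\cP_{K,r}$ with small $\delta$, $G(w)$ is the exponent obtained by giving a fixed fraction $w$ of the budget to arm~1 and comparing sample averages \citep{GJ2004}. We call $\Gor(P)$ the \emph{oracle exponent}. Its leading term is $\delta^2/2$ for every shape of the rewards (Theorem~\ref{thm:expansion}). This motivates the following weak, distribution-free form of \eqref{eq:kato}.

Let $\cT$ be the set of ties $Q\in\cP_R$ whose two laws are bounded.

\begin{definition}[Local optimality]\label{def:local}
A strategy is \emph{locally optimal} if $\liminf_{j}\lE(P^j)/\delta(P^j)^2\ge1/2$ for every $Q\in\cT$ and every sequence of instances $P^j$, none of them a tie, such that $P^j_a\ll Q_a$ and $\|dP_a^j/dQ_a-1\|_\infty\to0$ for $a=1,2$.
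\end{definition}

The definition concerns only bounded rewards and vanishing gaps, yet it restricts the exponent at every instance. Define
\begin{equation}\label{eq:Gamma}
L(Q)=\sum_{a=1}^2w_a(Q)\,\KL(Q_a,P_a),\qquad \Gamma(P)=\inf_{Q\in\cT}L(Q).
\end{equation}

\begin{theorem}[Lower bound]\label{thm:lower}
Every locally optimal strategy satisfies $\uE(P)\le\Gamma(P)$ for every $P\in\cP_R$ that is not a tie.
\end{theorem}

The proof shows that local optimality determines the allocation near a tie. \citet{Wang2024} use this idea for Bernoulli rewards.

\begin{proof}
Assume $\mu_1>\mu_2$, and fix $Q\in\cT$ with $L(Q)<\infty$. Let $\zeta_a$ be the reward standardized under $Q_a$. For small $|s|$, define $dQ_a^s=(1+s\zeta_a)\,dQ_a$. This moves the mean by $s$ standard deviations, and $\KL(Q_a,Q_a^s)=s^2/2+O(|s|^3)$.

Arm~2 is best under $Q^{(j)}=(Q_1^{-1/j},Q_2)$. For each large $j$, local optimality gives $e_T(Q^{(j)})\to0$ as $T\to\infty$. Let $P'$ be any instance with best arm~1 and $\KL(Q_a,P'_a)<\infty$ for both arms. The change-of-measure inequality \citep[inequality~(6)]{Garivier2019}, applied to the event $\{\widehat a_T=2\}$, gives
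\begin{equation}\label{eq:com}
\sum_a\E_{Q^{(j)}}[N_{a,T}]\,\KL(Q^{(j)}_a,P'_a)\ge\big(1-e_T(Q^{(j)})\big)\log\frac1{e_T(P')}-\log2.
\end{equation}
Choose budgets along which $-T^{-1}\log e_T(P)\to\uE(P)$. For each $j$, choose a subsequence along which $\E_{Q^{(j)}}[N_{1,T}]/T$ has a limit $\alpha_j$. Let $\alpha$ be a limit point of $(\alpha_j)$. Since $\log(dQ_1/dP_1')$ is $Q_1$-integrable, dominated convergence gives $\KL(Q_1^{-1/j},P'_1)\to\KL(Q_1,P'_1)$. Thus \eqref{eq:com} yields, with the same $\alpha$ for all $P'$,
\begin{align}
\uE(P)&\le\alpha\KL(Q_1,P_1)+(1-\alpha)\KL(Q_2,P_2),\label{eq:alpha1}\\
\lE(P')&\le\alpha\KL(Q_1,P'_1)+(1-\alpha)\KL(Q_2,P'_2).\label{eq:alpha2}
\end{align}
Fix $u>0$ and take $P'=(Q_1^{su},Q_2^{-s})$ with $s\downarrow0$. Then $\delta(P')/s\to uw_1(Q)+w_2(Q)$. Local optimality and \eqref{eq:alpha2} imply
\[
\big(uw_1(Q)+w_2(Q)\big)^2\le\alpha u^2+1-\alpha\qquad\text{for all }u>0.
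\]
The two sides agree at $u=1$, so their derivatives agree there. Hence $\alpha=w_1(Q)$, and \eqref{eq:alpha1} reads $\uE(P)\le L(Q)$.
\end{proof}

\section{The NT-SA Strategy}\label{sec:strategy}

\subsection{Target Allocation Ratio}
The weights in \eqref{eq:Gamma} are those of the alternative $Q$. This suggests following the Neyman allocation of the empirical distributions, even when they are atypical. Let $\widehat\mu_{a,t}$ and $\widehat\sigma_{a,t}^2$ be the mean and variance of the empirical distribution of arm $a$ after round $t$, so that the variance has divisor $N_{a,t}$. The target for $N_{1,t}/N_{2,t}$ is
\[
\widehat\rho_t=\min\big\{R,\ \max\{1/R,\ \widehat\sigma_{1,t}/\widehat\sigma_{2,t}\}\big\},
\]
with the conventions $0/0=1$ and $x/0=\infty$ for $x>0$.

\subsection{Sampling Rule with Neyman Tracking (NT)}
After one draw of each arm, we set $A_{t+1}=1$ if $N_{1,t}\le\widehat\rho_tN_{2,t}$, and $A_{t+1}=2$ otherwise. This is a truncated version of the rule that \citet{Robbins1967} introduced for sequential estimation. An arm is drawn only when its count is at most $R$ times the other count. By induction, for $t\ge2$ and $\{a,a'\}=\{1,2\}$,
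\begin{equation}\label{eq:counts}
N_{a',t}\le RN_{a,t}+1,\qquad\text{and therefore}\qquad N_{a,t}\ge\frac{t-1}{R+1}.
\end{equation}

\subsection{Recommendation Rule with Sample Averages (SA)}
We recommend the arm with the larger sample average. Algorithm~\ref{alg} summarizes the strategy. It needs no bounds on the means, the individual variances or the tails, and its sampling rule does not use $T$.

\begin{algorithm}[ht]
\caption{NT-SA Strategy}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Parameter:} $R>1$.
\STATE Draw each arm once.
\FOR{$t=2$ to $T-1$}
\STATE Draw arm 1 if $N_{1,t}\le\widehat\rho_tN_{2,t}$, and arm 2 otherwise.
\ENDFOR
\STATE Recommend arm 1 if $\widehat\mu_{1,T}\ge\widehat\mu_{2,T}$, and arm 2 otherwise.
\end{algorithmic}
\end{algorithm}

\section{Misidentification Probability and Exact Optimality}\label{sec:main}
Our main theorem states that the bound of Theorem~\ref{thm:lower} is attained.

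\begin{theorem}[Exact exponent of the NT-SA strategy]\label{thm:main}
The NT-SA strategy is locally optimal. For every $K>0$ and $1\le r<R$, there is $\delta_0=\delta_0(K,r,R)>0$ such that NT-SA satisfies
\[
\lim_{T\to\infty}-\frac1T\log e_T(P)=\Gamma(P)\qquad\text{for all }P\in\cP_{K,r}\text{ with }\delta\le\delta_0.
\]
At each such instance, no locally optimal strategy has a larger exponent.
\end{theorem}

The next theorem evaluates this exponent.

\begin{theorem}[Price of unknown distributions]\label{thm:expansion}
Let $P\in\cP_{K,r}$ have $\mu_1>\mu_2$ and $\delta\le\delta_0$. With implied constants depending only on $(K,r,R)$,
\begin{align}
\Gor(P)&=\frac{\delta^2}2+\frac{p_1\gamma_1-p_2\gamma_2}{6}\,\delta^3+O(\delta^4),\label{eq:exp1}\\
\Gor(P)-\Gamma(P)&=\frac{p_1p_2(\gamma_1+\gamma_2)^2}{72}\,\delta^4+O(\delta^5),\label{eq:exp2}\\
\Gor(P)-G(p_1)&=\frac{p_1p_2(\gamma_1+\gamma_2)^2}{18}\,\delta^4+O(\delta^5).\label{eq:exp3}
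\end{align}
If $(\mu_1-Y_1)/\sigma_1$ and $(Y_2-\mu_2)/\sigma_2$ have the same law, then $\Gamma(P)=\Gor(P)$.
\end{theorem}

In particular, NT-SA achieves \eqref{eq:kato} uniformly on each $\cP_{K,r}$. The model of \citet{Kato2023}, with Gaussian rewards and variances in $[C_{\sigma^2},1/C_{\sigma^2}]$, is contained in $\cP_{3,r}$ for $r=1/C_{\sigma^2}$. In that model the last assertion shows that the remainder in \eqref{eq:kato} is zero for $\delta\le\delta_0$. The oracle exponent is likewise attained whenever the two arms share an unknown symmetric sub-Gaussian shape.

The fourth-order loss in \eqref{eq:exp2} cannot be removed by any strategy. Indeed, a strategy with $\lE\ge\Gor-o(\delta^4)$ uniformly on every $\cP_{K,r}$ would be locally optimal, contradicting Theorem~\ref{thm:lower}.

We next show that the tail assumption is necessary. Fix centered laws $F_1,F_2$ with $(F_1,F_2)\in\cP_R$. Let $P^\Delta$ be the instance obtained by shifting $F_1$ upward by $\Delta>0$. Define $V(w)=\sigma_1^2/w+\sigma_2^2/(1-w)$ and $V^\dagger=\max\{V(w_-),V(w_+)\}$, where
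\[
w_+=\begin{cases}p_1&\text{if $F_1$ is sub-Gaussian},\\ R/(R+1)&\text{otherwise},\end{cases}
\qquad
w_-=\begin{cases}p_1&\text{if $F_2$ is sub-Gaussian},\\ 1/(R+1)&\text{otherwise}.\end{cases}
\]

\begin{theorem}[Sharpness of the tail condition]\label{thm:tails}
\textup{(i)} Every locally optimal strategy satisfies
\[
\limsup_{\Delta\downarrow0}\uE(P^\Delta)/\Delta^2\le1/(2V^\dagger).
\]
\textup{(ii)} If $F_1$ and $F_2$ have moment generating functions that are finite near zero, then NT-SA satisfies
\[
\lim_{\Delta\downarrow0}\lE(P^\Delta)/\Delta^2=\lim_{\Delta\downarrow0}\uE(P^\Delta)/\Delta^2=1/(2V^\dagger).
\]
\end{theorem}

The function $V$ is strictly convex with minimum $V(p_1)=(\sigma_1+\sigma_2)^2$. Hence a locally optimal strategy can achieve \eqref{eq:kato} along $P^\Delta$ if and only if both arms are sub-Gaussian. For example, with two Laplace arms of equal variance, the best locally optimal strategy retains only the fraction $4R/(R+1)^2$ of $\delta^2/2$.

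\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:expansion}}\label{sec:proof}
The argument does not depend on how equalities are resolved in Algorithm~\ref{alg}, so we may assume $\mu_1>\mu_2$. Put
\[
Z_1=\frac{\mu_1-Y_1}{\sigma_1},\qquad Z_2=\frac{Y_2-\mu_2}{\sigma_2}.
\]
The \emph{moments} of a law $Q_a$ are $z_a=(x_a,y_a)=(\E_{Q_a}Z_a,\E_{Q_a}Z_a^2)$. Those of $P_a$ are $z^0=(0,1)$. For $z=(z_1,z_2)$ with $v_a=y_a-x_a^2>0$, define
\[
g(z)=\delta-p_1x_1-p_2x_2,\qquad w_a(z)=\frac{\sigma_a\sqrt{v_a}}{\sigma_1\sqrt{v_1}+\sigma_2\sqrt{v_2}}.
\]
If $Q$ has moments $z$, then $w_a(Q)=w_a(z)$, and the difference of its means is $(\sigma_1+\sigma_2)g(z)$. We also write $g(Q)$ for $g(z)$.

For $\lambda\in\mathbb R^2$, let
\[
\Lambda_a(\lambda)=\log\E e^{\lambda\cdot(Z_a,Z_a^2)},\qquad I_a(z_a)=\sup_\lambda\{\lambda\cdot z_a-\Lambda_a(\lambda)\},\qquad \Phi(z)=\sum_aw_a(z)I_a(z_a).
\]
The variational inequality $\KL(Q_a,P_a)\ge\E_{Q_a}f-\log\E_{P_a}e^f$ gives $\KL(Q_a,P_a)\ge I_a(z_a)$. In particular, $I_a(z^0)=0$.

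\subsection*{Step 1: Rate Functions and Exponential Tilts}
The first lemma needs no tail condition.

\begin{lemma}\label{lem:approx}
If $I_a(z_a)<\infty$, there are bounded laws $Q_a^j$ whose moments converge to $z_a$ and which satisfy $\KL(Q^j_a,P_a)\to I_a(z_a)$.
\end{lemma}
\begin{proof}
Let $\widetilde I(z_a)$ be the infimum of $\KL(Q_a,P_a)$ over bounded laws with moments $z_a$. This function is convex, nonnegative and finite somewhere. Its convex conjugate is at most $\Lambda_a$ by the variational inequality. For the reverse inequality, take $dQ_a\propto e^{\lambda\cdot(Z_a,Z_a^2)}\mathbf 1[|Z_a|\le M]\,dP_a$ and let $M\to\infty$. Thus $I_a$ is the biconjugate of $\widetilde I$, which is its lower semicontinuous hull \citep[Theorem~12.2]{Rockafellar1970}.
\end{proof}

For the rest of this section, $P\in\cP_{K,r}$. Positive constants $c,C$, implied constants, and the meaning of ``small $\delta$'' depend only on $(K,r,R)$. We take $\delta_0$ to satisfy the finitely many smallness conditions below.

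For $|\lambda|\le c$, we have $|\lambda\cdot(Z_a,Z_a^2)|\le1+Z_a^2/(2K)$. Hence $\Lambda_a$ is smooth on this ball, and its derivatives up to order four are bounded by $C$. In particular,
\begin{equation}\label{eq:cgf}
\Lambda_a(\lambda)\le\lambda\cdot z^0+C|\lambda|^2\qquad(|\lambda|\le c).
\end{equation}
Let $h_a(x)=\sup_q\{qx-\Lambda_a(q,0)\}$ and $b_a=\E Z_a^3$, so that $b_1=-\gamma_1$ and $b_2=\gamma_2$. We have $\partial_q^2\Lambda_a(q,0)=1+b_aq+O(q^2)$. Therefore, for $|x|\le c$, there is a tilted law $dP_{a,x}\propto e^{qZ_a}dP_a$ under which $Z_a$ has mean $x$. Its parameter is $q=h_a'(x)$, it gives $Z_a$ the variance $1/h_a''(x)$, and $\KL(P_{a,x},P_a)=h_a(x)$. Its moments $z_a(x)$ are $C$-Lipschitz in $x$, and
\begin{equation}\label{eq:h}
h_a(0)=h_a'(0)=0,\qquad h_a''(x)=1-b_ax+O(x^2).
\end{equation}

\begin{lemma}\label{lem:tilt}
For $|x|\le c$ and every law $Q_a$ with moments $z_a=(x_a,y_a)$,
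\begin{align}
\KL(Q_a,P_a)&=\KL(Q_a,P_{a,x})+h_a(x)+h_a'(x)(x_a-x),\label{eq:pyth}\\
\KL(Q_a,P_{a,x})&\ge h_a(x_a)-h_a(x)-h_a'(x)(x_a-x),\label{eq:breg}\\
\KL(Q_a,P_{a,x})&\ge c\min\{|z_a-z_a(x)|^2,1\}.\label{eq:quad}
\end{align}
Equality holds in \eqref{eq:breg} when $Q_a=P_{a,x_a}$.
\end{lemma}
\begin{proof}
Integrating $\log(dP_{a,x}/dP_a)=h_a(x)+h_a'(x)(Z_a-x)$ against $Q_a$ gives \eqref{eq:pyth}. Then \eqref{eq:breg} follows from $\KL(Q_a,P_a)\ge h_a(x_a)$, which is an equality for tilted laws. Under $P_{a,x}$, the cumulant generating function of $(Z_a,Z_a^2)$ is $\Lambda_a(\lambda+(q,0))-\Lambda_a(q,0)$. For $|\lambda|\le c$, it is at most $\lambda\cdot z_a(x)+C|\lambda|^2$. The variational inequality, with $\lambda$ in the direction of $z_a-z_a(x)$, gives \eqref{eq:quad}.
\end{proof}

\subsection*{Step 2: Stability of the Variational Problem}
The infimum in \eqref{eq:Gamma} is over exact ties, and $L$ need not be convex. We need a bound that also holds away from ties. Let $B_\eta=\{(x,y):|x|\le\eta,\ |y-1|\le\eta\}$. Fix $\eta=\eta(r,R)\in(0,1/20]$ so small that $w_1(z)/w_2(z)\in(1/R,R)$ for all $z\in B_{2\eta}\times B_{2\eta}$.

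\begin{lemma}\label{lem:stable}
For small $\delta$ and all $z\in B_\eta\times B_\eta$,
\[
\Gamma(P)\le\Phi(z)+6\delta\,g(z)_+.
\]
In particular, taking $z=(z^0,z^0)$ gives $\Gamma(P)\le6\delta^2$.
\end{lemma}
\begin{proof}
Let $Q,Q'$ be pairs of bounded laws with moments in $B_{2\eta}$ and finite divergences from $P$. For $s\in[0,1]$, put $Q[s]_a=(1-s)Q_a+sQ'_a$. The moments of $Q[s]$ move along segments in $B_{2\eta}$, so
\[
\Big|\frac{d}{ds}\log v_a\Big|\le\frac{4\eta+16\eta^2}{1-2\eta-4\eta^2}\le1.
\]
It follows that $|\frac d{ds}\log w_a(Q[s])|\le1$, and hence
\[
(1-s)w_a(Q[s])\le(1-s)e^sw_a(Q)\le w_a(Q).
\]
Convexity of the divergence now gives
\begin{equation}\label{eq:mix}
L(Q[s])\le L(Q)+s\max_a\KL(Q'_a,P_a).
\end{equation}
Moreover, $g(Q[s])$ is affine in $s$, and $Q[s]\in\cT$ whenever $g(Q[s])=0$.

Suppose $g(Q)\le0$. Lemma~\ref{lem:approx} at $z^0$ provides $Q'$ with $g(Q')>0$ and arbitrarily small divergences. Some $Q[s]$ is a tie, so \eqref{eq:mix} gives $\Gamma(P)\le L(Q)$.

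Suppose $g(Q)>0$. For small $\delta$, the pair $(P_{1,3\delta},P_{2,3\delta})$ has moments in $B_\eta$, has $g=-2\delta$, and has divergences $h_a(3\delta)\le5\delta^2$. Lemma~\ref{lem:approx} provides $Q'$ with $g(Q')\le-\delta$ and divergences at most $6\delta^2$. Then $Q[s]$ is a tie for some $s\le g(Q)/\delta$, and \eqref{eq:mix} gives $\Gamma(P)\le L(Q)+6\delta g(Q)$.

Finally, if $\Phi(z)<\infty$, apply these bounds to the pairs that approximate $z$ in Lemma~\ref{lem:approx} and pass to the limit.
\end{proof}

\subsection*{Step 3: The Last Change of Arm}
Generate independent i.i.d.\ sequences $(Z_{a,i})_{i\ge1}$ in advance, and let the $i$th draw of arm $a$ reveal $Z_{a,i}$. Let $\widehat z_a(j)$ be the empirical moments of the first $j$ terms. Let $S_a(j)$ be the sum of their squared deviations from their average. Note that $S_a(j)$ is nondecreasing in $j$.

Set $\beta=1/(2R(R+1))$. Let $\mathcal G$ be the event that $\widehat z_a(j)\in B_\eta$ for both arms and all $\beta T\le j\le T$. By \eqref{eq:cgf} and the Chernoff bound,
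\begin{equation}\label{eq:good}
\PP(\mathcal G^c)\le8Te^{-c_1T}
\end{equation}
for some $c_1=c_1(K,r,R)>0$.

Let $a$ be the arm drawn in round $T$, and let $a'$ be the other arm. Let $n$ and $m$ be the counts of $a$ and $a'$ just after the last draw of $a'$. The experiment ends with $k=T-n-m\ge1$ consecutive draws of $a$. By \eqref{eq:counts}, $m\ge(T-1)/(R+1)$ and $n\ge(m-1)/R$. Thus $n\ge\beta T$ and $m-1\ge\beta T$ for large $T$. Define $\omega=(\alpha_1,\alpha_2,\kappa,U,z)$ by
\begin{equation}\label{eq:omega}
\alpha_a=\frac nT,\quad\alpha_{a'}=\frac mT,\quad\kappa=\frac kT,\quad U=\frac1T\sum_{i=n+1}^{n+k}Z_{a,i}^2,\quad z_a=\widehat z_a(n),\quad z_{a'}=\widehat z_{a'}(m).
\end{equation}

\begin{lemma}\label{lem:path}
Let $T$ be large. If $\mathcal G$ occurs and $\widehat\mu_{1,T}\le\widehat\mu_{2,T}$, then $\omega$ lies in $\Omega=[0,1]^2\times[0,1-\beta]\times[0,2]\times B_\eta\times B_\eta$. Moreover, it satisfies
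\begin{equation}\label{eq:constraints}
\alpha_i=(1-\kappa)w_i(z)\quad(i=1,2),\qquad U\ge2\kappa,\qquad g(z)\le\frac{U+\kappa}{\beta},
\end{equation}
up to additive errors of at most $C/T$.
\end{lemma}
\begin{proof}
On $\mathcal G$ we have $TU\le(1+\eta)(n+k)\le2T$, so $\omega\in\Omega$.

By the choice of $\eta$, the truncation in $\widehat\rho_t$ is inactive once both counts are at least $\beta T$. The strategy then draws an arm that minimizes $(N_{i,t}/\widehat\sigma_{i,t})^2=J_i(N_{i,t})$, where
\[
J_i(j)=\frac{j^3}{\sigma_i^2S_i(j)}.
\]
The last draw of $a'$, the draw after it, and the draw in round $T$ therefore give
\[
J_{a'}(m-1)\le J_a(n)\le J_{a'}(m),\qquad J_a(n+k-1)\le J_{a'}(m).
\]
Since $S_i$ is nondecreasing, $J_i(j)\le(j/(j-1))^3J_i(j-1)$. Hence
\begin{equation}\label{eq:index}
J_a(n)\le J_{a'}(m)\le(1+C/T)J_a(n),\qquad J_a(n+k)\le(1+C/T)J_a(n).
\end{equation}
The first part of \eqref{eq:index} gives $n/(n+m)=w_a(z)+O(1/T)$, which is the first constraint.

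The second part, together with $S_a(n)=nv_a$, gives
\[
S_a(n+k)\ge(1-C/T)(1+k/n)^3S_a(n)\ge S_a(n)+3kv_a-C.
\]
On the other hand, the average minimizes the sum of squared deviations, so
\[
S_a(n+k)\le S_a(n)+\sum_{i=n+1}^{n+k}(Z_{a,i}-x_a)^2\le S_a(n)+\tfrac54TU+5kx_a^2.
\]
On $B_\eta$ we have $3v_a-5x_a^2\ge5/2$. Therefore $U\ge2\kappa-C/T$.

Finally, $|Z|\le(Z^2+1)/2$ shows that the last $k$ draws change the average of the $Z_{a,i}$ by at most
\[
\frac1{n+k}\sum_{i=n+1}^{n+k}\big(|Z_{a,i}|+\eta\big)\le\frac{U+\kappa}{\beta}.
\]
The value of $g$ at the final empirical moments is nonpositive. This gives the third constraint.
\end{proof}

\subsection*{Step 4: Evaluation by the Chernoff Bound}
By \eqref{eq:cgf}, there is $\theta=\theta(K)>0$ with $\Lambda_i(0,\theta)\le3\theta/2$ for both arms. For $\lambda=(\lambda_1,\lambda_2)\in\mathbb R^2\times\mathbb R^2$ with $\Lambda_i(\lambda_i)<\infty$, define the continuous function
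\[
\Psi_\lambda(\omega)=\sum_{i=1}^2\alpha_i\{\lambda_i\cdot z_i-\Lambda_i(\lambda_i)\}+\theta\Big(U-\frac{3\kappa}2\Big).
\]
Let $\Omega_0$ be the compact set of points of $\Omega$ that satisfy \eqref{eq:constraints} exactly. On $\Omega_0$ we have $\kappa\le U/2$ and $g(z)_+\le3U/(2\beta)$. Lemma~\ref{lem:stable} then gives, for small $\delta$,
\begin{align*}
\sup_\lambda\Psi_\lambda(\omega)&=(1-\kappa)\Phi(z)+\theta\Big(U-\frac{3\kappa}2\Big)\\
&\ge\Gamma(P)-\kappa\Gamma(P)-6\delta g(z)_++\frac{\theta U}4\\
&\ge\Gamma(P)+U\Big(\frac\theta4-3\delta^2-\frac{9\delta}\beta\Big)\ \ge\ \Gamma(P).
\end{align*}

Fix $\xi>0$. The open sets $\{\Psi_\lambda>\Gamma(P)-\xi\}$ cover $\Omega_0$, so some finite number $M$ of them do. The points of $\Omega$ that satisfy \eqref{eq:constraints} up to $C/T$ form compact sets that decrease to $\Omega_0$. For large $T$, they are covered by the same $M$ open sets.

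Now fix deterministic values of $(a,n,m,k)$, and define $\omega$ from the reward sequences by \eqref{eq:omega}. The three blocks of observations are independent. Hence $\E e^{T\Psi_\lambda(\omega)}\le1$ and
\[
\PP\big(\Psi_\lambda(\omega)>\Gamma(P)-\xi\big)\le e^{-T(\Gamma(P)-\xi)}.
\]
There are at most $2T^2$ choices of $(a,n,m,k)$. Lemma~\ref{lem:path} and \eqref{eq:good} therefore imply, for large $T$,
\[
e_T(P)\le8Te^{-c_1T}+2MT^2e^{-T(\Gamma(P)-\xi)}.
\]
For small $\delta$ we have $\Gamma(P)\le6\delta^2\le c_1$. Letting $\xi\downarrow0$, we conclude that NT-SA satisfies
\begin{equation}\label{eq:achieve}
\lE(P)\ge\Gamma(P).
\end{equation}

\subsection*{Step 5: Proof of Theorem~\ref{thm:expansion}}
\paragraph{The oracle.}
In standardized coordinates, $G(w)$ is the minimum of $wh_1(x_1)+(1-w)h_2(x_2)$ subject to $p_1x_1+p_2x_2=\delta$. We may restrict to the segment $x_1,x_2\ge0$, on which $x_a=O(\delta)$. By continuity and strict monotonicity, this segment contains a unique point $x^*$ with $h_1(x_1^*)=h_2(x_2^*)$. Call the common value $s^2/2$, with $s>0$.

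Let $q_a=h_a'(x_a^*)>0$ and $w_a^*=\nu p_a/q_a$, where $\nu$ is chosen so that $w_1^*+w_2^*=1$. The first-order condition shows that $x^*$ solves the convex problem defining $G(w_1^*)$. Evaluating at $x^*$ also gives $G(w)\le s^2/2$ for every $w$. Hence $\Gor(P)=s^2/2$.

By \eqref{eq:h}, $\sqrt{2h_a(x)}=x-b_ax^2/6+O(x^3)$ for small $x\ge0$. Therefore
\[
x_a^*=s+\frac{b_as^2}6+O(s^3),\qquad q_a=s-\frac{b_as^2}3+O(s^3).
\]
The constraint gives $s=\delta-(p_1b_1+p_2b_2)\delta^2/6+O(\delta^3)$, which proves \eqref{eq:exp1}.

Let $Q^*=(P_{1,x_1^*},P_{2,x_2^*})$. Under $Q_a^*$, the variance of $Z_a$ is $1+b_a\delta+O(\delta^2)$. Thus
\begin{equation}\label{eq:weights}
w_1^*=p_1+\frac{p_1p_2(b_1-b_2)}3\,\delta+O(\delta^2),\qquad
w_1(Q^*)=p_1+\frac{p_1p_2(b_1-b_2)}2\,\delta+O(\delta^2).
\end{equation}
Put $d=w_1(Q^*)-w_1^*$ and $\tau=\nu/(w_1^*w_2^*)=(1+O(\delta))\,\delta/(p_1p_2)$.

\paragraph{An identity for ties.}
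The moments of a tie $Q$ satisfy $x_1=x_1^*+u/p_1$ and $x_2=x_2^*-u/p_2$ for some $u\in\mathbb R$. For any positive weights with $w_1+w_2=1$, \eqref{eq:pyth} gives
\begin{equation}\label{eq:identity}
\sum_aw_a\KL(Q_a,P_a)=\Gor(P)+\tau u\,(w_1-w_1^*)+D,\qquad D=\sum_aw_a\KL(Q_a,Q_a^*).
\end{equation}

\paragraph{Bounding $\Gamma(P)$ from below.}
Since $\Gamma(P)\le6\delta^2$, it suffices to consider $Q\in\cT$ with $L(Q)\le7\delta^2$. Both weights of $Q$ exceed $1/(R+1)$, so \eqref{eq:quad} with $x=0$ gives $|z_a-z^0|\le C\delta$. In particular, $w_a(Q)=p_a+O(\delta)$.

Use \eqref{eq:identity} with $w_a=w_a(Q)$. By \eqref{eq:h}, \eqref{eq:breg} and \eqref{eq:quad},
\[
D\ge(1-C\delta)\frac{u^2}{2p_1p_2},\qquad |w_1(Q)-w_1(Q^*)|\le C\sqrt D.
\]
These bounds imply $\tau|u|\,|w_1(Q)-w_1(Q^*)|\le C\delta D$. Therefore
\[
L(Q)-\Gor(P)\ge\tau ud+(1-C\delta)\frac{u^2}{2p_1p_2}\ge-(1+C\delta)\frac{\tau^2d^2p_1p_2}2.
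\]

\paragraph{Bounding $\Gamma(P)$ from above.}
Take $u=-\tau dp_1p_2=O(\delta^2)$ and $Q_a=P_{a,x_a}$. Then \eqref{eq:breg} is an equality, and $|w_1(Q)-w_1(Q^*)|\le C|u|$. Lemma~\ref{lem:stable} and \eqref{eq:identity} give
\[
\Gamma(P)\le\Phi(z)\le L(Q)=\Gor(P)+\tau ud+(1+O(\delta))\frac{u^2}{2p_1p_2}.
\]
Combining the two bounds,
\begin{equation}\label{eq:loss}
\Gor(P)-\Gamma(P)=(1+O(\delta))\frac{\delta^2d^2}{2p_1p_2}.
\end{equation}
By \eqref{eq:weights}, $d=-p_1p_2(\gamma_1+\gamma_2)\delta/6+O(\delta^2)$. This proves \eqref{eq:exp2}. If $Z_1$ and $Z_2$ have the same law, then $x_1^*=x_2^*=\delta$ and $w_1^*=w_1(Q^*)=p_1$. Hence $d=0$, and \eqref{eq:loss} gives $\Gamma(P)=\Gor(P)$.

\paragraph{The static Neyman allocation.}
The value $G(p_1)$ is the minimum of \eqref{eq:identity}, with $w_a=p_a$, over the tilted pairs on the segment. For these pairs $D=(1+O(\delta))u^2/(2p_1p_2)$. Minimizing over $u$ gives \eqref{eq:loss} with $G(p_1)$ in place of $\Gamma(P)$, and with
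\[
p_1-w_1^*=p_1p_2(\gamma_1+\gamma_2)\delta/3+O(\delta^2)
\]
in place of $d$. This proves \eqref{eq:exp3}.\qed

\subsection*{Step 6: Completion of the Proof of Theorem~\ref{thm:main}}
A sequence $P^j$ as in Definition~\ref{def:local} has uniformly bounded supports, and its means and variances converge to those of $Q$. It therefore lies eventually in a single class $\cP_{K,r}$, and $\delta(P^j)\to0$. By \eqref{eq:achieve}, \eqref{eq:exp1} and \eqref{eq:exp2}, NT-SA is locally optimal. Theorem~\ref{thm:lower} now gives $\uE(P)\le\Gamma(P)$ for NT-SA and for every other locally optimal strategy. Together with \eqref{eq:achieve}, this proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:tails}}\label{sec:prooftails}
We keep the notation of Section~\ref{sec:proof}. The laws of the $Z_a$, and hence the functions $I_a$, do not depend on $\Delta$. Constants may now depend on $F_1$, $F_2$ and a small parameter $\xi>0$.

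\subsection*{Step 1: Proof of Part (i)}
If both arms are sub-Gaussian, the claim follows from Theorems~\ref{thm:lower} and~\ref{thm:expansion}. Otherwise, the maximum defining $V^\dagger$ is attained at an endpoint that belongs to an arm that is not sub-Gaussian. The two cases are symmetric, so suppose that $F_1$ is not sub-Gaussian and $V^\dagger=V(R/(R+1))$.

Then $\Lambda_1(\lambda)=\infty$ whenever the second coordinate of $\lambda$ is positive. Consequently,
\begin{equation}\label{eq:free}
I_1(x,y)\text{ is nonincreasing in }y.
\end{equation}

By truncating, centering and rescaling $Z_a$, we obtain a bounded function $f_a$ with $\E f_a=0$, $\E[f_aZ_a]=1$ and $\E f_a^2<1+\xi$. For small $x$, the law $(1+xf_a)\,dP_a$ has moments $(x,1+O(x))$ and divergence at most $(1+\xi)x^2/2$. Fix $w\in(p_1,R/(R+1))$, and apply this construction with
\[
x_1=\frac{\Delta\sigma_1}{wV(w)},\qquad x_2=\frac{\Delta\sigma_2}{(1-w)V(w)}.
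\]
The resulting moments $z$ satisfy $g(z)=0$, and $w_1(z)<w$ for small $\Delta$. Increase $y_1$ until $w_1(z)=w$. By \eqref{eq:free},
\[
\Phi(z)\le\frac{1+\xi}2\big(wx_1^2+(1-w)x_2^2\big)=\frac{(1+\xi)\Delta^2}{2V(w)}.
\]

It remains to show that $\Gamma(P^\Delta)\le\Phi(z)$. Let $Q^j$ approximate $z$ as in Lemma~\ref{lem:approx}, so that $g(Q^j)\to0$. The same lemma gives two fixed bounded pairs with finite divergences. One has $g>0$ and approximates $(z^0,z^0)$. The other has $g<0$ and approximates the construction above with $2x_a$ in place of $x_a$. Mixing $Q^j$ with a vanishing proportion of one of these pairs produces a tie. The moments of these ties converge to $z$, so the ties eventually lie in $\cT$. By convexity of the divergence, the limit superior of their values of $L$ is at most $\Phi(z)$.

Apply Theorem~\ref{thm:lower}. Then let $\Delta\downarrow0$, $\xi\downarrow0$ and $w\uparrow R/(R+1)$, in this order.

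\subsection*{Step 2: Concentration of the Allocation}
The sampling rule of NT-SA is invariant under shifts, so the law of $N_{1,T}$ does not depend on $\Delta$. We claim that, for some $c_\xi>0$ and all large $T$,
\begin{equation}\label{eq:alloc}
\PP\big(N_{1,T}/T\notin[w_--\xi,\,w_++\xi]\big)\le e^{-c_\xi T}.
\end{equation}
By symmetry, it suffices to treat the upper end. If $F_1$ is not sub-Gaussian, it follows from \eqref{eq:counts}.

Suppose that $F_1$ is sub-Gaussian and $N_{1,T}>(p_1+\xi)T$. Let $t+1$ be the round of the last draw of arm~1. For large $T$,
\[
(1+\xi)\sigma_1/\sigma_2\le N_{1,t}/N_{2,t}\le\widehat\rho_t\le R.
\]
Thus both counts at time $t$ are at least a constant multiple of $T$. Since $\sigma_1/\sigma_2>1/R$, we also have
\[
\widehat\sigma_{1,t}^2\ge(1+\xi)\sigma_1^2\qquad\text{or}\qquad\widehat\sigma_{2,t}^2\le\sigma_2^2/(1+\xi).
\]
For a fixed sample size, the first event has exponentially small probability by the Chernoff bound for $Z_1^2$. For the second event, clip $Z_2$ to an interval so large that the clipped variable has variance greater than $1/(1+\xi)$. Clipping is $1$-Lipschitz, so it does not increase the empirical variance. Hoeffding's inequality for the first two clipped moments then gives an exponential bound. A union bound over the sample sizes proves \eqref{eq:alloc}.

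\subsection*{Step 3: Proof of Part (ii)}
For small $|q|$, we have $\log\E e^{qZ_a}\le(1+\xi)q^2/2$. Fix $n$ with $w=n/T\in[w_--\xi,w_++\xi]$. An error with $N_{1,T}=n$ implies
\[
\frac{\sigma_1}n\sum_{i\le n}Z_{1,i}+\frac{\sigma_2}{T-n}\sum_{i\le T-n}Z_{2,i}\ge\Delta.
\]
Apply the Chernoff bound with parameter $T\Delta/V(w)$. For small $\Delta$, uniformly in $w$, the probability of this event is at most $\exp\{-T(1-\xi)\Delta^2/(2V(w))\}$. Summing over $n$ and using \eqref{eq:alloc} and the convexity of $V$, we obtain
\[
\lE(P^\Delta)\ge\min\Big\{c_\xi,\ \frac{(1-\xi)\Delta^2}{2\max\{V(w_--\xi),V(w_++\xi)\}}\Big\}.
\]
Divide by $\Delta^2$, let $\Delta\downarrow0$, and then let $\xi\downarrow0$. The reverse inequality is part~(i), which applies because NT-SA is locally optimal.\qed

\section{Discussion}\label{sec:discussion}

\subsection{Estimated and Known Variances}
By \eqref{eq:exp2} and \eqref{eq:exp3}, NT-SA has a strictly larger exponent than the Neyman allocation with the true variances when $\gamma_1+\gamma_2$ is bounded away from zero and the gap is small. Equation~\eqref{eq:weights} explains why. On the most likely paths to an error, the data resemble $Q^*$, and the estimated allocation moves from $p_1$ toward the oracle allocation. It overshoots, but it ends half as far away, and the loss is quadratic in this distance. This recalls the gain from estimating a known propensity score \citep{Hirano2003}, although here the gain appears in the error exponent.

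\subsection{Consistency of the Variance Estimators}
With Laplace rewards, the variance estimators of NT-SA converge almost surely, and yet \eqref{eq:kato} fails by Theorem~\ref{thm:tails}. Consistency therefore does not make the estimation error negligible in the small-gap regime. What matters is whether a fixed overestimate of a variance has exponentially small probability. By \eqref{eq:free}, inflating the variance of an arm that is not sub-Gaussian has no cost on the exponential scale.

\subsection{The Ratio Bound and the Gap Threshold}
Some finite $R$ is needed. For Gaussian $P$, let $Q_1$ be $P_1$ conditioned on a long interval centered at $\mu_1$, and let $Q_2$ be uniform on $[\mu_1-s,\mu_1+s]$. The second term of $L(Q)$ is $O(s\log(1/s))$, and the first can be made arbitrarily small. By Theorem~\ref{thm:lower}, a strategy that is locally optimal for every $R$ has exponent zero at $P$. This construction is adapted from \citet{LiWan2026}.

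Theorem~\ref{thm:lower} holds for all gaps, whereas we prove that it is attained only for $\delta\le\delta_0$. We do not know whether one strategy attains $\Gamma(P)$ at every sub-Gaussian instance.

\section{Related Work}\label{sec:related}

\subsection{The Neyman Allocation in Fixed-Budget BAI}
The small-gap analysis of estimated Neyman allocations is due to \citet{Kato2022} and \citet{Kato2023}. \citet{Kato2024} studies local minimax optimality for several arms, in families whose Fisher information is the inverse of the variance. These results concern the leading term, and our proofs do not use them. For normal rewards, \citet{WuZhou2018} show that an initial sample proportional to the budget restores exponential decay, and they compute exponents for simplified two-arm procedures. \citet{LiWan2026} characterize when tracking a prescribed allocation forces a zero exponent, and they give tracking procedures that improve on equal allocation. Theorem~\ref{thm:main} gives the exact exponent of a fully sequential rule in a nonparametric model, together with a matching bound for its competitors.

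\subsection{Lower Bounds and Non-Gaussian Rewards}
Divergences weighted by the allocation at the alternative appear in \citet{Kaufmann2016}, \citet{Komiyama2022}, \citet{Degenne2023} and \citet{LiWan2026}. The static oracle cannot be matched everywhere for two Bernoulli arms \citep{Degenne2023}, or for three or more arms in a one-parameter natural exponential family \citep{Goldberger2026}.

The result closest to ours is that of \citet{Wang2024}, who show that uniform sampling is optimal among consistent and stable strategies for two Bernoulli arms. If $P$ is Bernoulli, every tie with finite divergences has equal variances, so $\Gamma(P)=G(1/2)$ is their exponent. For binary responses, \citet{Azriel2012} observe that the large-deviation optimal allocation differs from the Neyman allocation and is close to the balanced one. Theorem~\ref{thm:expansion} quantifies the corresponding effect for general rewards.

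\citet{Barrier2023} give nonparametric upper and lower bounds for fixed-budget BAI. \citet{GJ2015} derive impossibility results from rare large rewards that change a mean at small cost in divergence. Theorem~\ref{thm:tails} applies a related mechanism to the variance.

\section{Conclusion}
For two sub-Gaussian arms with a small gap and a bounded variance ratio, tracking the estimated Neyman allocation and comparing sample averages attains the largest exponent available to a locally optimal strategy. Not knowing the distributions costs nothing through third order in the gap, and it costs an explicit skewness term at fourth order. For heavier tails, local optimality forces a loss in the leading constant. The optimal exponent at large gaps remains open for general rewards.

\begin{thebibliography}{99}
\bibitem[Azriel et al.(2012)]{Azriel2012} D.~Azriel, M.~Mandel, and Y.~Rinott. Optimal allocation to maximize the power of two-sample tests for binary response. \emph{Biometrika}, 99:101--113, 2012.
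\bibitem[Barrier et al.(2023)]{Barrier2023} A.~Barrier, A.~Garivier, and G.~Stoltz. On best-arm identification with a fixed budget in non-parametric multi-armed bandits. In \emph{ALT}, 2023. arXiv:2210.00895.
\bibitem[Degenne(2023)]{Degenne2023} R.~Degenne. On the existence of a complexity in fixed budget bandit identification. In \emph{COLT}, 2023.
\bibitem[Garivier et al.(2019)]{Garivier2019} A.~Garivier, P.~M\'enard, and G.~Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. \emph{Mathematics of Operations Research}, 44, 2019.
\bibitem[Glynn and Juneja(2004)]{GJ2004} P.~Glynn and S.~Juneja. A large deviations perspective on ordinal optimization. In \emph{Winter Simulation Conference}, 2004.
\bibitem[Glynn and Juneja(2015)]{GJ2015} P.~Glynn and S.~Juneja. Selecting the best system and multi-armed bandits. arXiv:1507.04564, 2015.
\bibitem[Goldberger(2026)]{Goldberger2026} M.~Goldberger. Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635, 2026.
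\bibitem[Hirano et al.(2003)]{Hirano2003} K.~Hirano, G.~Imbens, and G.~Ridder. Efficient estimation of average treatment effects using the estimated propensity score. \emph{Econometrica}, 71, 2003.
\bibitem[Kato(2023)]{Kato2023} M.~Kato. Locally optimal fixed-budget best arm identification in two-armed Gaussian bandits with unknown variances. arXiv:2312.12741, 2023.
\bibitem[Kato(2024)]{Kato2024} M.~Kato. Generalized Neyman allocation for locally minimax optimal best-arm identification. arXiv:2405.19317, 2024.
\bibitem[Kato et al.(2022)]{Kato2022} M.~Kato, K.~Ariu, M.~Imaizumi, M.~Nomura, and C.~Qin. Optimal best arm identification in two-armed bandits with a fixed budget under a small gap. arXiv:2201.04469, 2022.
\bibitem[Kaufmann et al.(2016)]{Kaufmann2016} E.~Kaufmann, O.~Capp\'e, and A.~Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{Journal of Machine Learning Research}, 17, 2016.
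\bibitem[Komiyama et al.(2022)]{Komiyama2022} J.~Komiyama, T.~Tsuchiya, and J.~Honda. Minimax optimal algorithms for fixed-budget best arm identification. In \emph{NeurIPS}, 2022.
\bibitem[Li and Wan(2026)]{LiWan2026} Z.~Li and Y.~Wan. Large deviations in ranking and selection: Limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669, 2026.
\bibitem[Robbins et al.(1967)]{Robbins1967} H.~Robbins, G.~Simons, and N.~Starr. A sequential analogue of the Behrens--Fisher problem. \emph{Annals of Mathematical Statistics}, 38, 1967.
\bibitem[Rockafellar(1970)]{Rockafellar1970} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem[Wang et al.(2024)]{Wang2024} P.-A. Wang, K.~Ariu, and A.~Proutiere. On universally optimal algorithms for A/B testing. In \emph{ICML}, 2024. arXiv:2308.12000.
\bibitem[Wu and Zhou(2018)]{WuZhou2018} D.~Wu and E.~Zhou. Analyzing and provably improving fixed budget ranking and selection algorithms. arXiv:1811.12183, 2018.
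\end{thebibliography}

\end{document}
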